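# The cost of identifying the optimal face in bound-constrained convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a low-dimensional optimal face reduces the oracle complexity of bound-constrained convex minimization. Suppose that a convex function of $n$ variables has a minimizer at which all but $s$ variables lie at prescribed bounds. We show that $O(ns\log^4(n/\varepsilon))$ function values suffice to reach relative accuracy $\varepsilon$, with no assumption on conditioning, smoothness or strict complementarity. The general bound for convex functions is quadratic in $n$. Conversely, every randomized method needs $\Omega(ns/\log^2 n)$ calls to reach accuracy $n^{-2}$, even if each call returns an exact value and a partial or directional derivative. Up to logarithms, the complexity is thus the number of variables times the dimension of the optimal face. The upper bound rests on an identification test that discards a fraction of order nearly $1/n$ of any set of candidate solutions, using polylogarithmically many function values on average. Only oracle calls are counted: the arithmetic cost of the method is exponential in $s$.

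**Key words:** Active-set identification, bound constraints, sparse solutions, oracle complexity, derivative-free optimization.

**AMS Classification:** 90C25, 90C56, 90C60, 68Q25

## 1 Introduction

In many large convex problems, almost all variables end at a bound or, under $\ell_1$ regularization, at zero. Lopes, Santos and Silva [16, 17] exploit this by combining block coordinate descent with an identification function in the sense of [8]. Their identification theorem in [16] is local and assumes strong monotonicity of the gradient at the solution. They point out that the time needed for the estimated active set to settle is hard to bound. This raises a question that does not depend on any one method. If only $s$ of the $n$ variables leave their bounds, how many evaluations does it take to find them and solve the problem?

The available answers depend on further parameters. Accelerated coordinate descent uses $O(n\sqrt{\kappa}\log(1/\varepsilon))$ partial derivatives, where $\kappa$ is a condition number [15]. Active-set complexity bounds also involve a strict complementarity margin [19]. The recent faster rates over the $\ell_1$ ball count full gradients and are polynomial in $1/\varepsilon$ [4, 20]. Derivative-free methods based on compressed sensing require sparse or compressible gradients [5, 22, 23], whereas the gradient at a bound-constrained solution typically contains $n-s$ nonzero multipliers.

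To our knowledge, the best bounds free of such parameters are the following. One may ignore sparsity and use $\widetilde O(n^2)$ function values [14, 21], or solve the problem on each of the $\binom ns$ faces. Here and below, a tilde hides logarithmic factors. Bounds nearly linear in $n$ are known for other problems and oracles, including sparse submodular minimization [11] and finite sums with few exceptional components [6].

We prove that the answer is $\widetilde\Theta(ns)$ for all $1\le s\le n$. The upper bound (Theorem 2) uses only function values. The lower bound (Theorem 3) also allows partial derivatives at arbitrary points, so it covers coordinate methods with any identification strategy built on this information.

The saving cannot come from computing fewer gradients, since $\Omega(n)$ full subgradients are necessary even for $s=1$ (Proposition 3). It comes from a tradeoff. A subgradient that excludes many candidate solutions is worth reading in full. A subgradient at their center that excludes only a few must exclude them by a wide margin, and these few can be found with few measurements. In particular, for polylogarithmic $s$, function values are as powerful as full subgradients, up to logarithms.

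Several ingredients are borrowed. The upper bound uses central cuts [18], finite differences at a random point [14], outlier removal [7], a width estimate of Garnaev–Gluskin type [9, 10], and a correction step resembling the debiased Lasso [24]. The lower bound uses the Bernoulli prior argument of [1] and the product structure of transcripts familiar from distributed estimation [3]. A near-quadratic lower bound from exact values, for deterministic methods and also based on maxima of linear forms, appears in [12]. We claim no novelty for the endpoint where $s$ is of order $n$.

Section 2 fixes the setting. Section 3 shows how to measure a cut, and Section 4 builds the identification test. Section 5 gives the method and its complexity. Lower bounds are proved in Section 6, and Section 7 discusses the scope of the results.

## 2 Background

We consider
$$\min\ F(x)\qquad\text{s.t.}\quad x\in\mathcal X:=[0,1]^n,\tag{1}$$
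where $F$ is convex and $\sup F-\inf F\le1$. A convex objective with a known bound on its range over a finite box takes this form after scaling. This includes the convex composite problems of [16], once they are restricted to a box containing a solution.

A reference point $x^0\in\mathcal X$ is given, and $\operatorname{supp}(x):=\{i: x_i\ne x_i^0\}$. For nonnegativity constraints we take $x^0=0$. If no upper bound is active at a solution $x^*$, then $|\operatorname{supp}(x^*)|$ is the dimension of the optimal face. For $\ell_1$ regularization, $x^0$ is the image of the origin under the scaling.

**Definition 1.** The class $\mathcal F(n,s)$ consists of the objectives of (1) that have a minimizer $x^*$ with $|\operatorname{supp}(x^*)|\le s$.

**Definition 2.** The *value oracle* returns $F(x)$ for a chosen $x\in\mathcal X$. The *directional oracle* receives $x\in\mathcal X$ and $v\in\mathbb R^n$. It returns $F(x)$ and $g(x)^Tv$, where $g(x)$ is a subgradient selected by the oracle.

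We write $\|\cdot\|$ for the Euclidean norm. For $0<\varepsilon\le1/4$, let $\mathcal X_\varepsilon=[\varepsilon,1-\varepsilon]^n$. Moving from $y\in\mathcal X_{\varepsilon/2}$ by $(\varepsilon/2)\operatorname{sign}(g)$ shows that
$$\|g\|_1\le 2/\varepsilon\qquad\text{for all }g\in\partial F(y).\tag{2}$$
Thus $F$ is $(2/\varepsilon)$-Lipschitz on $\mathcal X_{\varepsilon/2}$ in the maximum norm.

A vector or matrix is called *Gaussian* if its entries are independent standard normal variables. Let $\gamma\in\mathbb R^d$ and $\Gamma\in\mathbb R^{k\times d}$ be Gaussian, and let $\ell>0$. We use three classical facts.

**(G1)** [10] If $D$ is a nonempty compact subset of the unit sphere, then with probability at least $1-e^{-\ell}$,
$$\min_{h\in D}\|\Gamma h\|\ge\sqrt{k-1}-\mathbb E\max_{h\in D}\gamma^Th-\sqrt{2\ell}.$$

**(G2)** [13] For fixed $h$, with probability at least $1-2e^{-\ell}$,
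$$\big|\|\Gamma h\|^2/k-\|h\|^2\big|\le\big(2\sqrt{\ell/k}+2\ell/k\big)\|h\|^2.$$

**(G3)** [2] If $\varphi$ is 1-Lipschitz, then $W=\varphi(\gamma)-\mathbb E\varphi(\gamma)$ satisfies $\mathbb Ee^{tW}\le e^{t^2/2}$ for all real $t$. Consequently $\mathbb P(W>t)\le e^{-t^2/2}$ for $t>0$, and $\mathbb Ee^{W^2/4}\le\sqrt2$.

## 3 Cuts from few function values

We first show that, at a random point, finite differences approximate one subgradient in all directions simultaneously.

**Lemma 1.** *Let $z\in\mathcal X_\varepsilon$, let $\eta,q\in(0,1)$, and put $t=\eta q\varepsilon^3/(8n)$. Draw $y$ uniformly from $z+[-\varepsilon^2/4,\varepsilon^2/4]^n$, and let $g$ be the least-norm subgradient at $y$. Define $\Delta(0)=0$ and*
$$\Delta(v)=\frac{\|v\|_1}{t}\Big(F\big(y+tv/\|v\|_1\big)-F(y)\Big),\qquad v\neq0.$$
*With probability at least $1-q$,*
$$|\Delta(v)-g^Tv|\le\eta\|v\|_1\qquad\text{for all }v\in\mathbb R^n.\tag{3}$$

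*Proof.* The function $h\mapsto F(y+h)-F(y)-g^Th$ is convex and nonnegative. Its maximum over $\|h\|_1\le t$ is attained at one of the points $\pm te_i$. It is therefore at most
$$V(y)=\sum_{i=1}^n\big(F(y+te_i)+F(y-te_i)-2F(y)\big).$$

Put $a=\varepsilon^2/4$. Fix all coordinates of $y$ except the $i$-th, and let $\varphi(\tau)=F(y+te_i)-F(y)$ when $y_i=z_i+\tau$. By (2), $|\varphi|\le2t/\varepsilon$ on $[-a-t,a]$. The conditional mean of the $i$-th term of $V$ is
$$\frac1{2a}\int_{-a}^a\big(\varphi(\tau)-\varphi(\tau-t)\big)\,d\tau=\frac1{2a}\Big(\int_{a-t}^a\varphi-\int_{-a-t}^{-a}\varphi\Big)\le\frac{8t^2}{\varepsilon^3}.$$
Hence $\mathbb EV\le\eta qt$. By Markov's inequality, $V\le\eta t$ with probability at least $1-q$, and this implies (3). □

Throughout Sections 3 to 5 we use the parameters
$$d=n+1,\qquad\lambda=\frac{\varepsilon^4}{25},\qquad\beta=2d\ln(1+1/\lambda),\qquad\zeta=\frac{\varepsilon}{72\sqrt\beta},$$
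and a number $\ell\ge\ln\beta$. Since $\beta>22$, we have $11e^{-\ell}\le1/2$.

Let $\mathcal C\subset\mathcal X_\varepsilon$ be a nonempty finite set of *candidates*, and write $a_u=(u,1)\in\mathbb R^d$. The next lemma sets aside the outlying candidates.

**Lemma 2.** *There is $\mathcal I\subset\mathcal C$ with $|\mathcal I|\ge|\mathcal C|/2$ such that*
$$\Sigma=\lambda I+\frac1{|\mathcal C|}\sum_{u\in\mathcal I}a_ua_u^T$$
*satisfies $a_u^T\Sigma^{-1}a_u\le\beta$ for all $u\in\mathcal I$.*

*Proof.* Start with $\mathcal I=\mathcal C$ and delete violating candidates one at a time. Each deletion multiplies $\det\Sigma$ by $1-a_u^T\Sigma^{-1}a_u/|\mathcal C|\le e^{-\beta/|\mathcal C|}$. Initially $\operatorname{tr}\Sigma\le d(1+\lambda)$, so $\det\Sigma\le(1+\lambda)^d$. At all times $\det\Sigma\ge\lambda^d$. There are thus at most $|\mathcal C|\,d\ln(1+1/\lambda)/\beta=|\mathcal C|/2$ deletions. □

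Put $b_u=\Sigma^{-1/2}a_u$. Let $\nu$ be the measure with mass $1/|\mathcal C|$ at each $b_u$, $u\in\mathcal I$, and mass $1/d$ at each of the $d$ auxiliary vectors $\sqrt{\lambda d}\,\Sigma^{-1/2}e_i$. Then
$$\int bb^T\,d\nu=I,\qquad\|b\|^2\le\beta\ \text{ on the support of }\nu.\tag{4}$$
We define the norm
$$N(h)=\int|b^Th|\,d\nu.$$
By (4), $\|h\|^2=\int(b^Th)^2d\nu\le\sqrt\beta\,\|h\|N(h)$. It follows that
$$|b_u^Th|\le\sqrt\beta\,\|h\|\le\beta N(h)\qquad\text{for }u\in\mathcal I.\tag{5}$$

The norm $N$ plays the part that the $\ell_1$ norm has in compressed sensing, although the number of candidates may be exponentially large.

**Lemma 3.** *Let $k\ge100\ell$, let $\sigma=\sqrt{\beta\ell/k}$, and let $\Gamma\in\mathbb R^{k\times d}$ be Gaussian. With probability at least $1-e^{-\ell}$,*
$$\|h\|\le\max\big\{24\sigma N(h),\ 2\|\Gamma h\|/\sqrt k\big\}\qquad\text{for all }h\in\mathbb R^d.$$

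*Proof.* Let $D=\{h:\|h\|=1,\ 24\sigma N(h)\le1\}$. We may assume that $D$ is nonempty. Put $\tau=3\sqrt{\beta\ell}$. For $h\in D$, (4) and the Cauchy–Schwarz inequality give
$$\gamma^Th=\int(\gamma^Tb)(b^Th)\,d\nu\le\tau N(h)+\Big(\int(\gamma^Tb)^2\mathbf 1_{\{|\gamma^Tb|>\tau\}}\,d\nu\Big)^{1/2}.$$
The first term is at most $\sqrt k/8$. For Gaussian $\gamma$ and $\|b\|^2\le\beta$, the fourth moment and the normal tail bound yield
$$\mathbb E\big[(\gamma^Tb)^2\mathbf 1_{\{|\gamma^Tb|>\tau\}}\big]\le\sqrt6\,\|b\|^2e^{-9\ell/4}.$$
Since $\int\|b\|^2d\nu=d\le e^\ell$, the second term has mean at most 1. By (G1), with probability at least $1-e^{-\ell}$, every $h\in D$ satisfies
$$\|\Gamma h\|\ge\sqrt{k-1}-\sqrt k/8-1-\sqrt{2\ell}\ge\sqrt k/2.$$
The claim follows by homogeneity. □

## 4 An identification test

Given $\mathcal C$, take $\mathcal I$ from Lemma 2 and let $z$ be the mean of $\mathcal I$. Draw $y$ as in Lemma 1, with $\eta=\zeta/(4d^2)$ and $q=e^{-\ell}$. We call $y$ *regular* if (3) holds. Define
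$$Y(u)=g^T(u-z)+\varepsilon.$$
By (2), $|g^T(y-z)|\le\varepsilon/2$. Convexity therefore gives
$$Y(u)\ge0\quad\Longrightarrow\quad F(y)\le F(u)+\tfrac32\varepsilon.\tag{6}$$
So a candidate with $Y(u)\ge0$ may be discarded once $y$ has been recorded.

Let $\tilde g=(g,\varepsilon-g^Tz)$ and $w=\Sigma^{1/2}\tilde g$, so that $Y(u)=b_u^Tw$. Let $M$ be the mean of $\max\{Y,0\}$ over $\mathcal I$. The mean of $Y$ over $\mathcal I$ is $\varepsilon$. Hence $M\ge\varepsilon$, and the mean of $|Y|$ is $2M-\varepsilon$. Since $\|\tilde g\|_1\le5/\varepsilon$, the auxiliary vectors contribute at most $\sqrt\lambda\,\|\tilde g\|_1\le\varepsilon$ to $N(w)$. Together with (5), this gives
$$M\ge\varepsilon,\qquad N(w)\le2M,\qquad Y(u)\le2\beta M\ \text{ for }u\in\mathcal I.\tag{7}$$

One function value measures one linear functional of $w$. Indeed, given $\gamma\in\mathbb R^d$, write $\Sigma^{1/2}\gamma=(v,v_0)$. Then
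$$\gamma^Tw=g^T(v-v_0z)+\varepsilon v_0,$$
and we call $\Delta(v-v_0z)+\varepsilon v_0$ the *measurement* along $\gamma$. We have $\|v-v_0z\|_1\le d\|\Sigma^{1/2}\gamma\|\le2d^{3/2}\|\gamma\|$. Thus, if $y$ is regular and $m$ collects the measurements along the $k$ rows of $\Gamma$,
$$\|\Gamma\|_F\le2\sqrt{kd}\quad\Longrightarrow\quad\|m-\Gamma w\|\le\zeta\sqrt k,\tag{8}$$
where $\|\cdot\|_F$ is the Frobenius norm.

The test compares an estimate of $Y$ with a computable threshold $\rho$. The number of measurements is random. It is usually small, and occasionally exceeds $n$.

**Algorithm 1** (Identification test for $\mathcal C$)

1. Compute $\mathcal I$, $\Sigma$ and $z$. Draw $y$ and evaluate $F(y)$.
2. Draw $U$ uniformly from $[0,1]$. Set $k=\big\lceil2304\,\ell/\max\{U,1/(4\beta)\}\big\rceil$ and $\sigma=\sqrt{\beta\ell/k}$.
3. Draw independent Gaussian $\Gamma,\Gamma'\in\mathbb R^{k\times d}$. Take the measurements $m,m'$ along their rows.
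4. Let $\hat w$ minimize $N(\cdot)$ subject to $\|\Gamma\hat w-m\|\le\zeta\sqrt k$. If this is infeasible, set $\hat w=0$.
5. Set $r=m'-\Gamma'\hat w$, and compute
$$\hat Y(u)=b_u^T\hat w+\frac{(\Gamma'b_u)^Tr}{k},\qquad\rho=\frac{6\sigma\|r\|}{\sqrt k}+3\sqrt\beta\,\zeta.$$
6. Return $y$ and $\mathcal J=\{u\in\mathcal I:\hat Y(u)\ge\rho\}$.

Step 4 estimates $Y$ well on average over the candidates. Step 5 turns this into a guarantee for each fixed candidate.

**Proposition 1.** *Fix a regular $y$, the value of $U$, and $u\in\mathcal I$. With probability at least $1-11e^{-\ell}$,*
$$|\hat Y(u)-Y(u)|\le\rho\qquad\text{and}\qquad2\rho\le\frac{2304\,\beta\ell}{k}M+\frac M4.$$

*Proof.* By (G3), each of the two matrices violates the hypothesis of (8) with probability at most $e^{-kd/2}\le e^{-\ell}$. We exclude these two events and the failure of Lemma 3 for $\Gamma$.

Then $w$ is feasible in Step 4. The error $h=w-\hat w$ satisfies $N(h)\le2N(w)\le4M$ and $\|\Gamma h\|\le2\zeta\sqrt k$. By Lemma 3,
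$$\|h\|\le96\sigma M+4\zeta.\tag{9}$$

The vector $h$ is independent of $\Gamma'$. Apply (G2) to the normalizations of $b_u$ and $h$, and to their sum and difference; the case $h=0$ is trivial. The relative error in (G2) is at most $3\sqrt{\ell/k}\le0.3$. By polarization, outside a further event of probability at most $8e^{-\ell}$,
$$\Big|\frac{(\Gamma'b_u)^T\Gamma'h}{k}-b_u^Th\Big|\le3\sigma\|h\|,\qquad\|\Gamma'b_u\|\le2\sqrt{k\beta},\qquad\frac{\|h\|}2\le\frac{\|\Gamma'h\|}{\sqrt k}\le2\|h\|.$$

By (8), $\|r-\Gamma'h\|\le\zeta\sqrt k$. Therefore
$$\|h\|\le2\|r\|/\sqrt k+2\zeta,\qquad\|r\|/\sqrt k\le2\|h\|+\zeta.$$
The first inequality and $\sigma\le\sqrt\beta/10$ give
$$|\hat Y(u)-Y(u)|\le3\sigma\|h\|+2\sqrt\beta\,\zeta\le\rho.$$
The second inequality and (9) give
$$\rho\le6\sigma(192\sigma M+9\zeta)+3\sqrt\beta\,\zeta\le1152\,\sigma^2M+9\sqrt\beta\,\zeta.$$
Finally, $9\sqrt\beta\,\zeta=\varepsilon/8\le M/8$. □

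We can now show that the test is cheap, safe and effective.

**Proposition 2.** *For every nonempty finite $\mathcal C\subset\mathcal X_\varepsilon$, Algorithm 1 has the following properties.*

(i) *It uses $O(\ell\ln\beta)$ function values in expectation.*

(ii) *For each fixed $u\in\mathcal C$, the probability that $u\in\mathcal J$ and $F(y)>F(u)+\frac32\varepsilon$ is at most $12e^{-\ell}$.*

(iii) $\mathbb E|\mathcal J|\ge|\mathcal C|/(32\beta)$.

*Proof.* The test uses at most $2k+1$ values, and $\mathbb Ek\le1+2304\,\ell\,(1+\ln(4\beta))$. This proves (i).

The point $y$ is regular with probability at least $1-e^{-\ell}$. On the event of Proposition 1, $u\in\mathcal J$ implies $Y(u)\ge0$. So (ii) follows from (6).

For (iii), fix a regular $y$ and a candidate $u\in\mathcal I$ with $Y(u)\ge M/2$. By (7), the number $\pi_u=Y(u)/(2\beta M)$ lies in $[1/(4\beta),1]$. With probability $\pi_u$ we have $U\le\pi_u$, and then $k\ge2304\,\ell/\pi_u$. In that case, on the event of Proposition 1,
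$$2\rho\le\beta M\pi_u+M/4\le Y(u),$$
so $\hat Y(u)\ge Y(u)-\rho\ge\rho$. Hence
$$\mathbb P(u\in\mathcal J\mid y)\ge\frac{Y(u)}{4\beta M}.$$

The sum of $Y(u)$ over the candidates in $\mathcal I$ with $Y(u)\ge M/2$ is at least $|\mathcal I|M/2$. It follows that $\mathbb E(|\mathcal J|\mid y)\ge|\mathcal I|/(8\beta)$. To conclude, recall that $|\mathcal I|\ge|\mathcal C|/2$ and that $y$ is regular with probability at least $1/2$. □

## 5 Minimization by identification

The method applies the test until no candidate remains.

**Algorithm 2** (Minimization with identification of dominated candidates)

1. Given a nonempty finite $\mathcal H\subset\mathcal X_\varepsilon$ and $\delta\in(0,1/2]$, set $T=\lceil32\beta\ln(2|\mathcal H|/\delta)\rceil$, $\ell=\ln(24T/\delta)$ and $\mathcal C=\mathcal H$.
2. Repeat $T$ times, stopping if $\mathcal C$ is empty: run Algorithm 1, record $y$, and replace $\mathcal C$ by $\mathcal C\setminus\mathcal J$.
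3. Return the recorded point $\bar x$ with the least objective value.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 2 returns a point with*
$$F(\bar x)\le\min_{u\in\mathcal H}F(u)+2\varepsilon.$$
*The expected number of function values is $O\big(n\,\ln(2|\mathcal H|/\delta)\,\ln(1/\varepsilon)\,\ell^2\big)$.*

*Proof.* The choice of $\ell$ satisfies $\ell\ge\ln\beta$. We apply Proposition 2 at each iteration, conditionally on the past.

By (iii), the expected number of candidates left at the end is at most $|\mathcal H|e^{-T/(32\beta)}\le\delta/2$. So all of them are discarded with probability at least $1-\delta/2$.

Fix a best candidate $u^*$. By (ii), the probability that it is discarded at an iteration with $F(y)>F(u^*)+\frac32\varepsilon$ is at most $12Te^{-\ell}=\delta/2$. These two estimates prove the first claim. The second follows from (i) and $\beta=O(n\ln(1/\varepsilon))$. □

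Our main upper bound follows by discretizing the faces.

**Theorem 2.** *Let $1\le s\le n$ and $\epsilon,\delta\in(0,1/2]$. There is a randomized method that, for every objective of (1), uses*
$$O\Big(ns\,\ln^4\frac{n}{\epsilon\delta}\Big)$$
*function values in expectation and, with probability at least $1-\delta$, returns $\bar x\in\mathcal X$ with*
$$F(\bar x)\le\inf\{F(x):x\in\mathcal X,\ |\operatorname{supp}(x)|\le s\}+\epsilon.$$
*In particular, $F(\bar x)\le\min F+\epsilon$ if $F\in\mathcal F(n,s)$.*

*Proof.* Put $\varepsilon=\epsilon/5$ and $J=\lceil2/\varepsilon^2\rceil$. The map $P(x)=(1-2\varepsilon)x+\varepsilon\mathbf 1$ contracts $\mathcal X$ onto $\mathcal X_\varepsilon$ about its center. By convexity, $F(P(x))\le F(x)+2\varepsilon$.

Consider the points obtained from $x^0$ by replacing at most $s$ coordinates with multiples of $1/J$ in $[0,1]$. Let $\mathcal H$ be their image under $P$. Then $|\mathcal H|\le(1+n(J+1))^s$.

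If $|\operatorname{supp}(x)|\le s$, some $u\in\mathcal H$ has $\|u-P(x)\|_\infty\le1/J$. By (2), $F(u)\le F(x)+3\varepsilon$. Now apply Theorem 1, with $\ln|\mathcal H|=O(s\ln(n/\epsilon))$ and $\ell=O(\ln(n/(\epsilon\delta)))$. □

Under a growth condition we obtain exact identification. The constants of the condition enter only through logarithms, and no multiplier is required to be nonzero.

**Corollary 1.** *Let $x^*$ be a minimizer with $|\operatorname{supp}(x^*)|\le s$. Suppose that numbers $\mu,\omega\in(0,1]$ and $p\ge1$ are known such that*
$$F(x)-F(x^*)\ge\mu\|x-x^*\|_\infty^p\ \text{ on }\mathcal X,\qquad|x_i^*-x_i^0|\ge\omega\ \text{ for }i\in\operatorname{supp}(x^*).$$
*Then $\operatorname{supp}(x^*)$ is found with probability at least $1-\delta$ at the cost given in Theorem 2 for $\epsilon=\mu(\omega/3)^p$.*

*Proof.* On success, $\|\bar x-x^*\|_\infty\le\omega/3$. The support is then $\{i:|\bar x_i-x_i^0|>\omega/2\}$. □

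**Remark 1.** Exact values are not needed. Halve $\eta$ in Section 4, and let $t$ be the resulting step in Lemma 1. Errors of size at most $\eta t/2$ in the values change $\Delta(v)$ by at most $\eta\|v\|_1$, so (8) still holds. The final selection loses at most $\eta t\le\varepsilon/2$, which fits in the slack between (6) and Theorem 1. Theorem 2 thus tolerates errors of size $(\epsilon\delta/n)^{C}$ for an absolute constant $C$.

## 6 Lower bounds

In this section $x^0=0$. A method may be randomized, may query any point of $\mathcal X$, and has unlimited computation. We say that it *solves* $\mathcal F(n,s)$ if, for every objective in the class and every subgradient selection, it returns a point within $n^{-2}$ of the optimal value with probability at least $1/2$. Its *cost* is its worst-case expected number of calls. By Markov's inequality, a method of cost $q$ still succeeds with probability at least $1/4$ when stopped after $\lfloor4q\rfloor$ calls.

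### 6.1 Full subgradients

An elementary hidden-index argument shows that sparsity does not reduce the number of subgradients below order $n$.

**Proposition 3.** *For $n\ge2$, a method that solves $\mathcal F(n,1)$ has cost at least $(n-4)/16$, even if each call returns the value and a full subgradient.*

*Proof.* Let $F_j(x)=\max\{1-\sum_ix_i,\ \max_{i\ne j}x_i\}$. Its values lie in $[0,1]$, and its only minimizer is $e_j$. If $F_j(x)\le n^{-2}$, then $x_j$ is the unique largest coordinate of $x$.

Define $F_0$ in the same way, with no index omitted. Let every oracle return the gradient of the first active piece in a fixed order. The answers for $F_0$ and $F_j$ agree unless the answer for $F_0$ is the piece $x_j$.

A run of $Q$ calls on $F_0$ exposes at most $Q$ indices, and its output names at most one more. For uniformly random $j$, the success probability is thus at most $(Q+1)/n$. Take $Q=\lfloor4q\rfloor$. □

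### 6.2 A random family

Let $C_0$ be a large absolute constant and let $n$ be sufficiently large. Assume for now that $4C_0^2\ln n\le s\le n/3000$, and put
$$p=\frac s{2n},\qquad\tau=C_0\sqrt{\frac{\ln n}s}\le\frac12,\qquad\alpha=\tau e^{-1/2},\qquad\theta=\frac{\alpha s}{100}\ge1.$$

Include each index in a random set $S$ independently with probability $p$. Given $S$, draw $A\in\mathbb R^{s\times n}$ with independent entries. The entries in columns outside $S$ have the standard normal density $\phi$. Those in columns of $S$ have density $\phi(t)(1-\tau\sin t)$, whose mean is $-\alpha$. With $A_i$ denoting the $i$-th row, define
$$\Phi(x)=\max_{1\le i\le s}A_ix+\frac\alpha2\sum_{j=1}^nx_j.$$

Consider a deterministic method that makes $Q\ge1$ queries $(x,v)$. In response to each one, we reveal the least maximizing index $i$ and the numbers $A_ix$ and $A_iv$. These determine the answer of a directional oracle for $\Phi$. Let $\Pi$ be the resulting transcript, and let $\mathbb P_S$ and $\mathbb E_S$ refer to a fixed $S$. We extend the method arbitrarily, and measurably, to all sequences of answers.

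The first lemma bounds the total information about the columns outside $S$.

**Lemma 4.** *For $j\notin S$, let $m_{ij}=\mathbb E_S(\sin A_{ij}\mid\Pi)$. Then*
$$\sum_{i=1}^s\sum_{j\notin S}\mathbb E_S\,m_{ij}^2\le12\,Q\ln(2s).$$

*Proof.* By Jensen's inequality, conditioning also on the columns in $S$ can only increase the sum. We therefore fix those columns. The remaining entries form a Gaussian vector $\xi$. Write $m(\Pi)=\mathbb E(\sin\xi\mid\Pi)$, with the sine taken coordinatewise. Let $e(\Pi)$ be a unit vector with $e^Tm=\|m\|$, extended measurably to all transcripts. For $Z=e(\Pi)^T\sin\xi$ we have $\mathbb E(Z\mid\Pi)=\|m\|$, so $\mathbb E\|m\|^2\le\mathbb EZ^2$.

For each fixed sequence $\iota\in\{1,\dots,s\}^Q$, consider the *forced run* in which the $k$-th query is answered with row $\iota_k$, whether or not that row is maximal. Let $\Pi_\iota$ be its transcript and let $Z_\iota=e(\Pi_\iota)^T\sin\xi$. The true run is one of the forced runs, so $Z^2\le\max_\iota Z_\iota^2$.

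A forced run consists of at most $2Q$ adaptively chosen linear measurements of $\xi$. Let $P$ be the orthogonal projector onto their span. Orthonormalizing the measurements in order shows that $\|P\xi\|^2$ is stochastically dominated by a $\chi^2_{2Q}$ variable. It also shows that, given $\Pi_\iota$, the vector $\xi$ is normal with mean $P\xi$ and covariance $I-P$. Hence each coordinate satisfies
$$\big|\mathbb E(\sin\xi_a\mid\Pi_\iota)\big|=\big|\sin((P\xi)_a)\big|\,e^{-(1-P_{aa})/2}\le|(P\xi)_a|.$$
Thus $|\mathbb E(Z_\iota\mid\Pi_\iota)|\le\|P\xi\|$.

Given $\Pi_\iota$, the variable $Z_\iota$ is a 1-Lipschitz function of a Gaussian vector. So (G3) applies conditionally to $W=Z_\iota-\mathbb E(Z_\iota\mid\Pi_\iota)$. Since $Z_\iota^2\le2\|P\xi\|^2+2W^2$,
$$\mathbb Ee^{Z_\iota^2/8}\le\sqrt2\;\mathbb Ee^{\|P\xi\|^2/4}\le\sqrt2\cdot2^Q.$$
Summing over $\iota$ and using Jensen's inequality, we obtain
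$$\mathbb E\max_\iota Z_\iota^2\le8\ln\big(\sqrt2\,(2s)^Q\big)\le12\,Q\ln(2s).\qquad\square$$

For $j\notin S$, let $K_j(S)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{S\cup\{j\}})$ between the laws of $\Pi$.

**Lemma 5.** *For every $S$, we have $\sum_{j\notin S}K_j(S)\le12\,\tau^2Q\ln(2s)$.*

*Proof.* We first show, by induction on the queries, that under $\mathbb P_S$ the rows of $A$ are conditionally independent given the transcript. Given the past, the next query $(x,v)$ is fixed. Conditioning on $(A_ix,A_iv)=(a,a')$ affects only row $i$. The event that $i$ is the reported index then says that $A_{i'}x<a$ for $i'<i$ and $A_{i'}x\le a$ for $i'>i$. Each of these conditions involves one row, so independence is preserved.

The likelihood ratio of $A$ under $S\cup\{j\}$ relative to $S$ is $\prod_i(1-\tau\sin A_{ij})$. The likelihood ratio of $\Pi$ is its conditional expectation, which by independence equals $\prod_i(1-\tau m_{ij})$.

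Now $-\ln(1-a)\le a+a^2$ for $|a|\le1/2$, and $\mathbb E_Sm_{ij}=0$. Therefore
$$K_j(S)=-\sum_i\mathbb E_S\ln(1-\tau m_{ij})\le\tau^2\sum_i\mathbb E_S\,m_{ij}^2.$$
Sum over $j$ and apply Lemma 4. □

### 6.3 Values and directional derivatives

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le s\le n$, every method that solves $\mathcal F(n,s)$ with the directional oracle has cost at least*
$$c\,\frac{ns}{\ln^2n}.$$

*Proof.* The classes increase with $s$. For $s<4C_0^2\ln n$, the claim follows from Proposition 3. For $s>n/3000$, it follows from the case $\lfloor n/3000\rfloor$. We may thus use the family of Section 6.2.

*The instances.* Let $\mathcal E$ be the event that all of the following hold:

- $s/4\le|S|\le s$, and all entries of $A$ are at most $\sqrt n$ in absolute value;
- the average of each column is within $\alpha/16$ of its mean;
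- $\sum_{j\in S}A_{ij}\le-\frac{15}{16}\alpha|S|$ for every row $i$.

The entries have densities at most $2\phi$, so they are sub-Gaussian with an absolute constant. Also $s\alpha^2=C_0^2(\ln n)/e$. Chernoff bounds and a union bound give $\mathbb P(\mathcal E)\ge1/2$ for large $C_0$ and $n_0$.

Write $x(S)=\sum_{j\in S}x_j$ and $x^*=\frac12\mathbf 1_S$. On $\mathcal E$,
$$\Phi(x^*)\le-\tfrac7{32}\alpha|S|\le-5\theta.$$
Bounding the maximum of the rows below by their average, we also have on $\mathcal E$
$$\Phi(x)\ge\alpha\Big(\tfrac7{16}x(S^c)-\tfrac9{16}x(S)\Big)\qquad\text{for }x\in\mathcal X.$$
Consequently,
$$\Phi(x)\le-\theta\quad\Longrightarrow\quad x(S)\ge s/60\ \text{ and }\ \|x\|_1\le3s.\tag{10}$$

Define
$$F(x)=\frac1{n^2}\max\Big\{\Phi(x),\ \theta\Big(\frac{\|x-x^*\|^2}n-4\Big)\Big\}.\tag{11}$$
On $\mathcal E$, this convex function has oscillation at most 1 and unique minimizer $x^*$. So it belongs to $\mathcal F(n,s)$.

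The second term of the maximum is at most $-3\theta$. The oracle for $F$ can therefore be simulated from that for $\Phi$ until a point with $\Phi\le-\theta$ is queried. Since $\theta\ge1$, every point within $n^{-2}$ of the optimal value is such a point.

*What a successful method learns.* Take a method of cost $q$, stop it after $\lfloor4q\rfloor$ calls, and count its output as one more query. Run it with the simulated oracle, padding the run to $Q=\lfloor4q\rfloor+1$ queries.

Let $\hat x$ be the first queried point with $\Phi\le-\theta$ and $\ell_1$ norm at most $3s$. Set $\hat x=0$ if there is none. By (10), $\hat x(S)\ge s/60$ with probability at least $1/8$. We can thus fix the random seed of the method so that
$$\mathbb E\,\hat x(S)\ge s/480.\tag{12}$$

*What any method can learn.* Each $\hat x_j\in[0,1]$ is a function of $\Pi$. For $j\notin S$, Pinsker's inequality gives
$$\mathbb E_{S\cup\{j\}}\hat x_j\le\mathbb E_S\hat x_j+\sqrt{K_j(S)/2}.$$
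The prior probability of $S\cup\{j\}$ is $p/(1-p)$ times that of $S$. Using $\|\hat x\|_1\le3s$, the Cauchy–Schwarz inequality and Lemma 5, we obtain
$$\mathbb E\,\hat x(S)\le\frac p{1-p}\,\mathbb E\sum_{j\notin S}\Big(\hat x_j+\sqrt{K_j(S)/2}\Big)\le6ps+s\sqrt{\frac{6\tau^2Q\ln(2s)}n}.$$

Here $6p\le1/1000$. Comparison with (12) yields $Q\ge c'n/(\tau^2\ln(2s))$ for an absolute constant $c'>0$. Since $\tau^2=C_0^2(\ln n)/s$, the theorem follows. □

The same bound holds for identification. In all the instances above, the minimizer is unique and is determined by its support.

**Remark 2.** The bound also holds for infinitely differentiable objectives if only values are available, with any fixed positive error. The function (11) is a maximum of $s+1$ smooth convex pieces. Convolve the maximum on $\mathbb R^{s+1}$ with a symmetric smooth probability kernel of small compact support, and compose it with those pieces.

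The result is convex and uniformly close to (11). It is at least the quadratic piece by Jensen's inequality, and equals that piece at $x^*$. So $x^*$ remains the unique minimizer, and the inexact oracle may answer with (11). With Remark 1, this gives the complexity $\widetilde\Theta(ns)$ for smooth bound-constrained problems evaluated in sufficiently fine finite precision, whenever $s\ge4C_0^2\ln n$.

## 7 Final remarks

At inverse-polynomial accuracy, Theorems 2 and 3 show that a solution with $s$ free variables costs $\widetilde\Theta(ns)$ evaluations. This is the geometric mean of the bound $\widetilde O(n^2)$ without sparsity and the bound $\widetilde O(s^2)$ when the optimal face is given. Poor conditioning and degeneracy affect it by logarithmic factors at most.

Theorem 1 uses nothing about the candidates except their number. It therefore applies equally to group sparsity and to other sets of small metric entropy. The reference point matters, however. If each active variable may lie at either bound, there are exponentially many patterns, and our bound becomes quadratic again.

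Two questions remain open. First, Algorithm 2 lists $(n/\epsilon)^{O(s)}$ candidates, so it is not a practical solver. We do not know whether its oracle complexity can be attained in polynomial time. Second, its measurements perturb many variables at once. We do not know whether $\widetilde O(ns)$ partial derivatives suffice, without function values, when no bound on the condition number is available.

## References

[1] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59(1), 2013.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[4] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

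[5] H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. *SIAM Journal on Optimization*, 32(2), 2022.

[6] Y. Dorn. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638, 2026.

[7] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2), 2004.

[8] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9(1), 1998.

[9] A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR*, 277(5), 1984.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317. Springer, 1988.

[11] A. Graur, H. Jiang, and A. Sidford. Sparse submodular function minimization. In *FOCS*, 2023.

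[12] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. Preprint, 2026.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

[14] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

[15] Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM Journal on Optimization*, 25(4), 2015.

[16] R. Lopes, S. A. Santos, and P. J. S. Silva. Accelerating block coordinate descent methods with identification strategies. Manuscript, June 20, 2018.

[17] R. Lopes, S. A. Santos, and P. J. S. Silva. Parallel block coordinate descent methods with identification strategies. arXiv:2507.22277, 2025.

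[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] J. Nutini, I. Laradji, and M. Schmidt. Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence. arXiv:1712.08859, 2017.

[20] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[21] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59(1), 1996.

[22] R. Qiu and H. Tong. Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. arXiv:2405.16805, 2024.

[23] Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. In *AISTATS*, 2018.

[24] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1), 2014.
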